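\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\begin{document}

\title{A sharp comparison principle for weakly coupled eikonal systems with vanishing speeds and rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the weakly coupled eikonal systems of path planning with random breakdowns, assuming only that speeds, switching rates and costs are continuous and nonnegative. We prove a comparison principle with data on the boundary, at one mode of each cost-free recurrent class, and on an explicit subset of the zeros of each speed. For two or more modes, the last data can be omitted for all rates and costs if and only if no zero can be left in finite time. For continuous subsolutions, they can be omitted if and only if minimal travel times are locally approached by paths that meet the zeros countably many times. This second condition holds for all subanalytic speeds and fails for some H\"older speeds. Finally, we characterize the data for which a solution exists, when the domain is convex, no zero can be left, and the speeds are positive where the data are prescribed.
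\end{abstract}

\section{Introduction}
A route computed for an autonomous vehicle should remain sensible if the vehicle is damaged on the way. Gee and Vladimirsky \cite{GV} model this by letting the vehicle switch at random times between operating modes, and they obtain optimal routes from a weakly coupled system of eikonal equations. It is natural for the coefficients of such a model to vanish. Some breakdowns happen only in part of the domain, and a damaged vehicle may stall on terrain that a healthy one crosses. One then needs to know where data must be given for the equations to determine the value function.

Viscosity solutions of monotone systems go back to \cite{EL,IK}. When the rows of the coupling matrix sum to zero, data are needed on an Aubry set. On the torus, Camilli, Ley, Loreti and Nguyen \cite[Thm.~3.3]{CLLN} proved comparison for Hamiltonians of eikonal type, and observed that data for one mode suffice. Davini and Zavidovique \cite{DZ} treated general convex Hamiltonians; see also \cite{MSTY,Terai}. The theorems of \cite{CLLN,DZ} on degenerate couplings assume coercivity and irreducibility.

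Chiri, Czuprynski and Zikatanov \cite[Thm.~1]{CCZ} gave a comparison principle for the two-mode system of \cite{GV} on a rectangle, with data for both modes on the boundary and on the Aubry set. Their proof needs positive rates, and it needs $|p_\varepsilon|(f(\bar x)-f(\bar y))\to0$ when the variables are doubled, which holds if the speed $f$ is Lipschitz, or continuous and positive. They leave open which data give existence. A version of that question on networks is studied in \cite{HCCZ}.

For scalar equations, Crandall and Lions \cite{CL} showed that uniqueness can fail for a noncoercive Hamiltonian that is merely continuous. Sufficient conditions for uniqueness with non-Lipschitz dynamics appear in \cite{Mal}, and power-law degeneracy at the end of a half-line is treated in \cite{Zhu}. Travel-time metrics are used in \cite{LSZ} to study Monge solutions with rough coefficients. We know of no necessary and sufficient condition on a vanishing speed in dimension two or more, even for one eikonal equation.

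In this paper we allow any dimension, any number of modes and arbitrary continuous nonnegative coefficients. To each speed we attach two subsets $E$ and $P$ of its zero set. The first consists of the zeros that can be left in finite time. The second consists of the zeros near which fast paths are forced to meet the zero set uncountably often. Our results are the following.
\begin{itemize}
\item Comparison holds with data on the boundary, at one mode of each cost-free recurrent class, and on $E$. For continuous subsolutions, $E$ can be replaced by $P$ (Theorem~\ref{CP}).
\item For two or more modes, comparison holds for all rates and costs without data on the zeros exactly when these sets are empty. For locally controllable modes, $P=\emptyset$ is also equivalent to uniqueness of continuous solutions for all rates and costs (Theorem~\ref{OPT} and Corollary~\ref{IFF}).
\item Every subanalytic speed has $P=\emptyset$, whatever its H\"older exponent (Proposition~\ref{CRIT}).
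\item On convex domains, if $E=\emptyset$ and the speeds are positive where data are given, we find a necessary and sufficient condition for existence (Theorem~\ref{EX}). This answers the question of \cite{CCZ} for all positive continuous speeds.
\end{itemize}
The definition of $P$ adapts the permeable sets of Leobacher and Steinicke \cite{LS} to travel times. Paths with countably many crossings, and a separation lemma like the one we take from \cite{Mat}, are also used by Ntalampekos \cite{Nta} for Sobolev removability.

The paper is organized as follows. Section II sets up the model, and Section III proves the comparison principle. Section IV shows that it is optimal, and Section V gives criteria on the speeds. Existence is treated in Section VI, and Section VII lists some remaining questions.

\section{The model}
Let $\Omega\subset\R^N$ be bounded and open, and let $I=\{1,\dots,m\}$ be the set of modes. A \emph{state} is a pair $(x,i)\in\bar\Omega\times I$. In this state the vehicle moves in any direction with speed at most $f_i(x)$, pays $\ell_i(x)$ per unit time, and switches to mode $j$ at rate $\phi_{ij}(x)$. The corresponding system is
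\begin{equation}\label{sys}
f_i|\nabla u_i|+\sum_{j\ne i}\phi_{ij}(u_i-u_j)=\ell_i\quad\text{in }\Omega,\quad i\in I .
\end{equation}
Throughout, $f_i$, $\phi_{ij}$ and $\ell_i$ are continuous and nonnegative on $\bar\Omega$. The system of \cite{CCZ} has $m=N=2$, $\phi_{12}=\phi_1$, $\phi_{21}=\phi_2$, $\ell_1=K_1+\lambda R$ and $\ell_2=K_2+\phi_2R$. We write
$$\sigma_i[u]=\ell_i-\sum_{j\ne i}\phi_{ij}(u_i-u_j),$$
so that \eqref{sys} reads $f_i|\nabla u_i|=\sigma_i[u]$.

A set $\mathcal C\subset I$ is \emph{closed at} $x$ if $\phi_{ij}(x)=0$ whenever $i\in\mathcal C$ and $j\notin\mathcal C$. A minimal nonempty closed set is a \emph{recurrent class} at $x$. If moreover $x\in\Omega$ and $\ell_i(x)=0$ for all $i\in\mathcal C$, we call $\{x\}\times\mathcal C$ a \emph{free class}. Let $\mathcal A$ be the union of the free classes. For positive rates, the free classes are the sets $\{x\}\times I$ with $x\in\Omega$ in the Aubry set of \cite{CCZ}.

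Now fix a mode and drop its index. Extend $f$ to a continuous nonnegative function on $\R^N$, bounded by some $\bar f>0$, and let $Z=\{f=0\}$. A \emph{trajectory} is a Lipschitz curve $\gamma:[0,T]\to\R^N$ with $|\dot\gamma|\le f(\gamma)$ a.e. Its \emph{stall times} are the elements of $\gamma^{-1}(Z)$.

Let $d(a,b)\in[0,\infty]$ be the infimum of the durations of trajectories from $a$ to $b$. Let $d^c(a,b)$ be the same infimum over trajectories with at most countably many stall times. Both functions are symmetric and satisfy the triangle inequality, and $|a-b|/\bar f\le d(a,b)\le d^c(a,b)$. We use two elementary facts.

\textbf{(F1)} Curves with $|\dot\gamma_n|\le f(\gamma_n)+\varepsilon_n$, $\varepsilon_n\to0$, and with bounded initial points and durations, have a subsequence converging uniformly to a trajectory. Hence $d$ is lower semicontinuous, and it is attained when finite.

\textbf{(F2)} Taking $\int_0^t\mathbf 1_{\{f(\gamma)>0\}}$ as the new time turns a trajectory into one whose stall times have measure zero, and shortens it by the time spent in $Z$. Hence a time-optimal trajectory spends zero time in $Z$. It is also injective.

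\begin{definition}
The set $E$ of \emph{escapable zeros} consists of the $z\in\Omega\cap Z$ with $d(z,b)<\infty$ for some $b\ne z$. The set $P$ of \emph{impermeable zeros} consists of the $z\in\Omega$ such that, for every $r>0$, there are $a,b\in B_r(z)$ with
$$d(a,b)<\min\{r,\,d^c(a,b)\}.$$
\end{definition}
Short trajectories stay near their starting point. Therefore $P\subset Z$, and neither set depends on the extension of $f$. The set $P$ is closed in $\Omega$. We write $Z_i,E_i,P_i,d_i$ when the mode matters.

\section{Viscosity solutions and comparison principle}
\begin{definition}
A bounded $u\in USC(\bar\Omega;\R^m)$ is a \emph{subsolution} of \eqref{sys} if $f_i|\nabla\varphi|\le\sigma_i[u]$ at every local maximum point $x\in\Omega$ of $u_i-\varphi$, for all $i\in I$ and $\varphi\in C^1$. A bounded $v\in LSC(\bar\Omega;\R^m)$ is a \emph{supersolution} if $f_i|\nabla\varphi|\ge\sigma_i[v]$ at every local minimum point $x\in\Omega$ of $v_i-\varphi$. A \emph{solution} is both, and so is continuous.
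\end{definition}

\begin{theorem}[Comparison Principle]\label{CP}
Let $u$ be a subsolution and $v$ a supersolution of \eqref{sys}, and let $S=\{(x,i):u_i(x)\le v_i(x)\}$. Assume that
\begin{enumerate}
\item[(i)] $S$ contains $\partial\Omega\times I$;
\item[(ii)] $S$ contains at least one state of each free class;
\item[(iii)] for each $i$, either $S\supset E_i\times\{i\}$, or $u_i$ is continuous in $\Omega$ and $S\supset P_i\times\{i\}$.
\end{enumerate}
Then $u\le v$ on $\bar\Omega$.
\end{theorem}

For Lipschitz or positive speeds $E_i=\emptyset$, so (iii) is void. With positive rates we then recover \cite[Thm.~1]{CCZ}.

The proof keeps the scaling $\delta u-v$ of \cite{CLLN,CCZ}, but it follows trajectories instead of doubling variables. We need two standard facts (see \cite[Ch.~II]{BCD}) and two lemmas.

\textbf{(F3)} Let $U\subset\Omega$ be open and $c\ge0$ continuous. A bounded $w\in USC(U)$ satisfies $f|\nabla w|\le c$ in the viscosity sense if and only if it is locally Lipschitz in $U\setminus Z$ and $|(w\circ\gamma)'|\le c(\gamma)$ a.e.\ for every trajectory in $U\setminus Z$. On $Z$ the inequality imposes nothing.

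\textbf{(F4)} Let $K$ be a compact convex set with interior, $h\in C(K)$ nonnegative and $\varepsilon>0$. A Lipschitz function $w$ with $(h+\varepsilon)|\nabla w|\le1$ a.e.\ is a uniform limit of functions $\psi\in C^1(K)$ with $h|\nabla\psi|\le1$. To see this, dilate slightly about an interior point and mollify.

\begin{lemma}\label{SUB}
(a) Every subsolution satisfies $\sigma_i[u]\ge0$ in $\Omega$.

(b) Let $U\subset\Omega$ be open, and let $w\in C(U)$ satisfy $f|\nabla w|\le c$ for a constant $c\ge0$. Then $w\circ\gamma$ is $c$-Lipschitz for every trajectory $\gamma$ in $U\setminus P$.
\end{lemma}
\begin{proof}
(a) Let $x_\varepsilon$ maximize $u_i(x)-|x-x_0|^2/\varepsilon$, where $x_0\in\Omega$. Then $x_\varepsilon\to x_0$, $u_i(x_\varepsilon)\to u_i(x_0)$, and $\sigma_i[u](x_\varepsilon)\ge0$ for small $\varepsilon$. Pass to the limit, using the upper semicontinuity of the other components.

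(b) Consider first any trajectory in $U$ with countably many stall times. By (F3), the continuous function $w\circ\gamma$ has Dini derivatives bounded by $c$ outside a countable set. It is therefore $c$-Lipschitz (compare \cite[Thm.~15]{LS}).

Now let $\gamma$ lie in $U\setminus P$, and fix $t_0$. For $t,t'$ near $t_0$, the definition of $P$ gives
$$d^c(\gamma(t),\gamma(t'))=d(\gamma(t),\gamma(t'))\le|t-t'|.$$
Nearly optimal trajectories for $d^c$ between these points stay in $U$. By the first case, $w\circ\gamma$ is $c$-Lipschitz near $t_0$, and $t_0$ is arbitrary.
\end{proof}

The next lemma is a form of the superoptimality principle \cite{BCD} that needs no regularity of the speed.

\begin{lemma}\label{SUP}
Let $v$ be a supersolution, $x_0\in\Omega$ and $0<c<\sigma_i[v](x_0)$. For every small $r>0$ there is a trajectory $\gamma$ of mode $i$ in $\bar B_r(x_0)$, from $x_0$ to $\partial B_r(x_0)$, with
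\begin{equation}\label{desc}
v_i(\gamma(T))+cT\le v_i(x_0).
\end{equation}
In particular, $\sigma_i[v]\le0$ on $(\Omega\cap Z_i)\setminus E_i$.
\end{lemma}
\begin{proof}
By lower semicontinuity of the $v_j$, there is $\eta>0$ such that, for small $r$, we have $\sigma_i[v](y)>c$ whenever $y\in K=\bar B_r(x_0)$ and $v_i(y)\le v_i(x_0)+\eta$.

Let $\tau_\varepsilon(y)$ be the least time needed to go from $x_0$ to $y$ inside $K$ with speed $f_i+\varepsilon$. This function is Lipschitz, and $(f_i+\varepsilon)|\nabla\tau_\varepsilon|\le1$ a.e. By (F4) there is $\psi\in C^1(K)$ with $|\psi-\tau_\varepsilon|\le\varepsilon$ and $f_i|\nabla\psi|\le1$. A minimum point $y_\varepsilon$ of $v_i+c\psi$ on $K$ satisfies
\begin{equation}\label{yeps}
v_i(y_\varepsilon)+c\tau_\varepsilon(y_\varepsilon)\le v_i(x_0)+2c\varepsilon .
\end{equation}
Let $2c\varepsilon\le\eta$. If $y_\varepsilon$ were interior to $K$, the supersolution inequality would give
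$$c\ge cf_i(y_\varepsilon)|\nabla\psi(y_\varepsilon)|\ge\sigma_i[v](y_\varepsilon)>c .$$
Hence $y_\varepsilon\in\partial K$. The times $\tau_\varepsilon(y_\varepsilon)$ are bounded by \eqref{yeps}. Apply (F1) to the optimal curves, and pass to the limit in \eqref{yeps} by lower semicontinuity.
\end{proof}

\noindent\emph{Proof of Theorem~\ref{CP}:}
Fix $\delta\in(0,1)$, put $w=\delta u-v$, and let $M_\delta$ be the maximum of $w$ over all states. On $S$ we have $w\le(1-\delta)|u|_\infty$. It therefore suffices to show that the maximum is attained in $S$, and then to let $\delta\to1$.

Suppose it is not, and let $(x_0,i)$ be any maximizing state. By (i), $x_0\in\Omega$. We claim that
\begin{equation}\label{claim}
\sigma_i[v](x_0)\le\delta\,\sigma_i[u](x_0).
\end{equation}

\textbf{Case 1.} $x_0\in Z_i\setminus E_i$. The left side is nonpositive by Lemma~\ref{SUP}, and the right side is nonnegative by Lemma~\ref{SUB}(a).

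\textbf{Case 2.} $x_0\notin Z_i$ or $x_0\in E_i$. Then $u_i$ is continuous near $x_0$ and $x_0\notin P_i$. If $x_0\notin Z_i$, this follows from (F3) and the boundedness of $\sigma_i[u]$. If $x_0\in E_i$, it follows from (iii), because $(x_0,i)\notin S$. In particular $\sigma_i[u]$ is upper semicontinuous at $x_0$.

If \eqref{claim} fails, choose
$$0\le\delta\sigma_i[u](x_0)<c'<c<\sigma_i[v](x_0).$$
Then $f_i|\nabla(\delta u_i)|\le c'$ in a neighborhood of $x_0$ disjoint from $P_i$. Lemma~\ref{SUP} gives a trajectory in this neighborhood that starts at $x_0$ and satisfies \eqref{desc} with $T>0$. By Lemma~\ref{SUB}(b), $\delta u_i(\gamma(T))\ge\delta u_i(x_0)-c'T$. Hence $w_i(\gamma(T))\ge M_\delta+(c-c')T>M_\delta$, which is impossible. This proves \eqref{claim}.

Inequality \eqref{claim} says that, at $x_0$,
$$(1-\delta)\ell_i+\sum_{j\ne i}\phi_{ij}(w_i-w_j)\le0 .$$
Every term is nonnegative, so every term vanishes. This holds for each $i$ in $\mathcal I=\{i:w_i(x_0)=M_\delta\}$. Thus $\mathcal I$ is closed at $x_0$ and its modes have zero cost there. So $\{x_0\}\times\mathcal I$ contains a free class, and by (ii) it meets $S$. This is a contradiction. \hfill$\blacksquare$

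\begin{remark}[Goal and depots]
The model of \cite{GV,CCZ} also has closed sets $G,D\subset\Omega$. Suppose that the inequalities of mode $1$ hold only off $G$, and those of mode $2$ only off $D$. Suppose also that $u_1\le0\le v_1$ on $G$, and that $u_2\le R+u_1$ and $v_2\ge R+v_1$ on $D$, with $R>0$. Then $G\times\{1\}\subset S$, and $w_2\le w_1-(1-\delta)R<M_\delta$ on $D$. The proof applies without change.
\end{remark}

\begin{remark}[Convex Hamiltonians]
Theorem~\ref{CP} remains true if $f_i|\nabla u_i|$ is replaced by $F_i(x,f_i\nabla u_i)$. Here $F_i(x,p)$ is continuous, convex and uniformly coercive in $p$, and $F_i\ge F_i(x,0)=0$. For $f_i\equiv1$ these are the Hamiltonians of \cite{CLLN}.

Only \eqref{claim} needs a new argument. If it fails, take $c$ strictly between its two sides, and let $\|\cdot\|$ be the gauge of the convex body $\{F_i(x_0,\cdot)\le c\}$. Run the proof of Lemma~\ref{SUP} with the curves satisfying $-\dot\gamma\cdot p\le f_i(\gamma)\|p\|$ for all $p$. It gives a nonconstant curve of this kind from $x_0$, as close to $x_0$ as we wish, with $v_i(\gamma(T))+T\le v_i(x_0)$. As in (F2), we may assume that it spends zero time in $Z_i$.

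After a linear change of time $\gamma$ is a trajectory, so we are in Case 2. There, convexity gives $f_i\|\nabla(\delta u_i)\|\le\theta<1$ near $x_0$. Thus $\delta u_i\circ\gamma$ is Lipschitz by Lemma~\ref{SUB}(b), and its derivative is at least $-\theta$ a.e. Again $w_i(\gamma(T))>M_\delta$.
\end{remark}

\section{Optimality of the comparison principle}
Condition (ii) cannot be weakened in any system that has a supersolution $v$. Add a constant so that $v\ge0$, and redefine $v$ to be $-1$ on one free class. The result is still a supersolution, since $\sigma_i[v]$ vanishes on that class and does not increase elsewhere. It lies below the subsolution $u=0$ exactly on that class.

To treat (iii), we show that $d^c$ is the distance seen by continuous subsolutions. We use a theorem of Matou\v{s}kov\'a \cite{Mat}: \emph{if $\rho$ is a lower semicontinuous metric on a compact Hausdorff space, then every continuous function on a closed subset that is $1$-Lipschitz for $\rho$ extends to a continuous function on the whole space that is $1$-Lipschitz for $\rho$.}

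\begin{lemma}\label{DUAL}
If $a,b\in\bar\Omega$ and $0<s<d^c(a,b)$, there is $w\in C(\bar\Omega)$ with $f|\nabla w|\le1$ in $\Omega$ and $w(a)-w(b)=s$.
\end{lemma}
\begin{proof}
We first show that $d^c$ is lower semicontinuous. Let $x_n\to x$ and $y_n\to y\ne x$. Let $\gamma_n$ join $x_n$ to $y_n$, with countably many stall times and durations tending to $T<\infty$. By (F1) we may assume that $\gamma_n$ converges to a trajectory $\gamma:[0,T]\to\R^N$ from $x$ to $y$. Put $J=\{t\in(0,T):f(\gamma(t))>0\}$.

For $t<t'$ in $J$, go from $\gamma(t)$ to $\gamma_n(t)$ along a segment, follow $\gamma_n$ until time $t'$, and go to $\gamma(t')$ along a segment. For large $n$ both segments avoid $Z$, and their durations tend to zero. Hence $d^c(\gamma(t),\gamma(t'))\le t'-t$.

Since $\dot\gamma=0$ a.e.\ outside $J$, the open set $J$ is nonempty, $\gamma(\inf J)=x$ and $\gamma(\sup J)=y$. Choose an increasing sequence $(t_k)_{k\in\mathbb Z}$ in $J$ with limits $\inf J$ and $\sup J$. Join $\gamma(t_k)$ to $\gamma(t_{k+1})$ with countably many stall times, in time at most $t_{k+1}-t_k+\varepsilon2^{-|k|}$. The concatenation, with its two endpoints added, shows that $d^c(x,y)\le T+3\varepsilon$. This proves lower semicontinuity.

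Thus $\rho=\min\{d^c,s\}$ is a lower semicontinuous metric on $\bar\Omega$. Extend $w(a)=s$, $w(b)=0$ by the theorem above. The extension is $1$-Lipschitz along trajectories in $\Omega\setminus Z$, and (F3) applies.
\end{proof}

We call a mode \emph{locally controllable} in an open set $U$ if $d(x,y)\to0$ as $y\to x$, for every $x\in U$. By the triangle inequality, $d$ is then finite and continuous on $B\times B$ for each ball $B\subset U$.

\begin{theorem}[Optimality]\label{OPT}
Let $m\ge2$, fix the speeds, and let $U\subset\Omega$ be an open neighborhood of a point $z$.
\begin{enumerate}
\item[(a)] If $z\in E_i$, there are rates, costs, a subsolution $u$ and a supersolution $v$ such that $u\le v$ fails at $(z,i)$ and at no other state.
\item[(b)] If $z\in P_i$, there are rates, costs, a continuous subsolution $u$ and a supersolution $v$ such that $u\le v$ fails on a nonempty subset of $U\times\{i\}$ and nowhere else.
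\item[(c)] If $z\in P_i$ and mode $i$ is locally controllable in $U$, there is a nonnegative $\chi\in C_c(U)$ for which $f_i|\nabla V|=\chi$ has two distinct continuous solutions vanishing on $\{\chi=0\}$.
\end{enumerate}
In (a) and (b) we have $\ell_i>0$. If some speed is positive on $\bar\Omega$, then in (a) and (b) all rates and costs can be taken positive, so that $\mathcal A=\emptyset$.
\end{theorem}
\begin{proof}
We write $f,d,Z$ for $f_i,d_i,Z_i$.

\textbf{Step 1: a scalar supersolution.} Let $b\in\Omega$, and let $\chi:\bar\Omega\to[0,1]$ be continuous with $\chi(b)=0$. The function $q=1-e^{-d(\cdot,b)}$ is lower semicontinuous, and we claim that
\begin{equation}\label{q}
f|\nabla q|+q\ge\chi .
\end{equation}
This is clear at $b$ and at points where $q=1$. At any other $x\in\Omega$, an optimal trajectory to $b$ satisfies $d(\gamma(t),b)\le d(x,b)-t$ and $|\gamma(t)-x|\le(f(x)+o(1))t$. So a test function touching $q$ from below at $x$ has $f|\nabla\varphi|\ge e^{-d(x,b)}=1-q(x)$. This proves \eqref{q}.

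\textbf{Step 2: a scalar subsolution.} We choose $b$, $\chi$ and an upper semicontinuous $p$ with
\begin{equation}\label{p}
f|\nabla p|+p\le\chi .
\end{equation}
For (a), take $b\in\Omega\setminus\{z\}$ with $d(z,b)<\infty$, take $\chi(z)=1$, and let $p=\mathbf 1_{\{z\}}$. Then \eqref{p} holds because $f(z)=0$, and $p>q$ exactly at $z$.

For (b), take $r$ with $\bar B_{(1+\bar f)r}(z)\subset U$. There are $a,b\in B_r(z)$ and numbers $s,s'$ with
$$d(a,b)<s<s'<\min\{r,d^c(a,b)\}.$$
Lemma~\ref{DUAL} gives a continuous $w_0$ with $f|\nabla w_0|\le1$, $w_0(a)=s$ and $w_0(b)=s-s'<0$. Put
$$w(x)=\max\big\{0,\ \min\{w_0(x),\,s-|x-a|/\bar f\}\big\}.$$
By (F3), $f|\nabla w|\le1$. Also $w(a)=s$, and the support of $w$ is a compact subset of $U\setminus\{b\}$. Choose $\chi\in C_c(U\setminus\{b\};[0,1])$ equal to $1$ on this support. Then $p=1-e^{-w}$ is continuous and satisfies \eqref{p}. Moreover $p(a)>q(a)$, and $p=0\le q$ outside $U$.

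\textbf{Step 3: the system.} Fix $k\ne i$, and let $\xi(x)=x_1-C_0$, with $C_0$ so large that $\xi\le-1$ on $\bar\Omega$. Set $\phi_{jk}=1$ for all $j\ne k$, and set all other rates to zero. Define
\begin{align*}
&u_i=p,\quad v_i=q,&&\ell_i=\chi-\xi,\\
&u_k=v_k=\xi,&&\ell_k=f_k,\\
&u_j=v_j=0,&&\ell_j=-\xi\quad(j\ne i,k).
\end{align*}
By \eqref{q} and \eqref{p}, this proves (a) and (b).

If some speed is positive, take it as $f_k$. Then all costs are bounded below by a positive constant. Let $C$ bound $|u|$ and $|v|$, and for $\theta\in(0,1)$ set
$$u'=(1-\theta)u-\theta C\le u,\qquad v'=(1+\theta)v+\theta C\ge v .$$
These are a subsolution and a supersolution for the costs $(1-\theta)\ell$ and $(1+\theta)\ell$, respectively. They therefore remain so for the costs $\ell$ when a small enough positive constant is added to every rate. For small $\theta$, the inequality $u'\le v'$ still fails somewhere.

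\textbf{Step 4: two solutions.} For (c), shrink $U$ to a ball and take $a,b,w,\chi$ from Step 2, with $w$ and $\chi$ extended by zero. We use a maximum-cost functional of the type studied in \cite{BI}. For $\theta\in\{0,1\}$ let
$$V_\theta(x)=\inf_\gamma\max_{0\le t\le T}\Big\{\int_0^t\chi(\gamma)+\theta w(\gamma(t))\Big\},$$
where $\gamma$ ranges over trajectories from $x$ to $\{\chi=0\}$. Then $V_\theta$ is finite, it vanishes on $\{\chi=0\}$, and $V_\theta\ge\theta w$. In particular
$$V_0(a)\le d(a,b)<s\le V_1(a).$$
It remains to show that $V=V_\theta$ is a continuous solution.

Let $\zeta:[0,h]\to\R^N$ be a trajectory from $x$ to $y$, and put $c(t)=\int_0^t\chi(\zeta)$. Concatenation gives
\begin{equation}\label{conc}
V(x)\le\max\Big\{\max_{t\le h}\big[c(t)+\theta w(\zeta(t))\big],\ c(h)+V(y)\Big\}.
\end{equation}
Since $\theta w(y)\le V(y)$, we get $V(x)\le V(y)+h+\operatorname{osc}(w\circ\zeta)$. Local controllability now shows that $V$ is continuous in $U$. It is continuous everywhere, since it vanishes off the support of $\chi$.

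If $\zeta$ avoids $Z$, then $|(w\circ\zeta)'|\le\chi(\zeta)$ a.e., so $c+\theta w\circ\zeta$ is nondecreasing. Then \eqref{conc} gives $V(x)\le c(h)+V(y)$. Reversing $\zeta$ and using (F3), we see that $V$ is a subsolution.

The supersolution inequality is trivial where $\chi=0$. If $\chi(x)>0$, the durations of all competing trajectories have a positive lower bound. For small $t$, a $t^2$-optimal one satisfies
$$V(x)+t^2\ge\int_0^t\chi(\gamma)+V(\gamma(t)).$$
Let $\varphi$ touch $V$ from below at $x$. Dividing by $t$ and letting $t\to0$ gives $f(x)|\nabla\varphi(x)|\ge\chi(x)$.
\end{proof}

\begin{corollary}\label{IFF}
Let $m\ge2$ and fix the speeds.
\begin{enumerate}
\item[(1)] Conditions (i) and (ii) imply $u\le v$, for all rates, costs, subsolutions and supersolutions, if and only if every $E_i$ is empty.
\item[(2)] The same implication holds for all rates, costs, continuous subsolutions and arbitrary supersolutions if and only if every $P_i$ is empty.
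\item[(3)] Suppose all modes are locally controllable in $\Omega$. Then, for all rates and costs, a solution is determined by its values on $(\partial\Omega\times I)\cup\mathcal A$ if and only if every $P_i$ is empty.
\end{enumerate}
\end{corollary}
\begin{proof}
Sufficiency is Theorem~\ref{CP}. Necessity in (1) and (2) follows from Theorem~\ref{OPT}(a) and (b), since $\ell_i>0$ keeps mode $i$ out of every free class. For (3), take zero rates, $\ell_i=\chi$, $u_i=V_\theta$, and $\ell_j=u_j=0$ for $j\ne i$.
\end{proof}

The equivalence in (3) holds also for $m=1$, by the same proof. If all speeds are equal, then $(V_\theta,\dots,V_\theta)$, with all costs equal to $\chi$, gives non-uniqueness for every choice of rates.

\section{Speeds for which comparison holds}
We call $f$ \emph{subanalytic} if its graph over each closed ball in $\Omega$ is subanalytic. This includes all continuous semialgebraic speeds, such as $|x_2^2-x_1^3|^{1/5}$, which can have escapable zeros along whole curves.

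\begin{proposition}\label{CRIT}
(a) Suppose that near each zero $z\in\Omega$ we have $f(x)\le\omega_z(|x-z|)$, for a modulus $\omega_z$ with $\int_{0^+}dr/\omega_z(r)=\infty$. Then $E=\emptyset$.

(b) If $E$ is at most countable, then $P=\emptyset$.

(c) If $f$ is subanalytic, then $P=\emptyset$.
\end{proposition}

For (c) we use Parusi\'nski's theorem on the existence and local triviality of Lipschitz stratifications \cite{Par}. Let $X$ be a compact subanalytic set of dimension $N$, with finitely many given compact subanalytic subsets. Then there are closed sets $X=X^N\supset\dots\supset X^0\supset X^{-1}=\emptyset$ with the following properties.
\begin{itemize}
\item Each $X^k\setminus X^{k-1}$ is empty or a $k$-dimensional manifold. Its components are called strata, and each given subset is a union of strata.
\item Each $z\in X^k\setminus X^{k-1}$ has an open neighborhood $O$ in $X$ and a bi-Lipschitz homeomorphism $\Phi:B\times L\to O$. Here $B$ is an open ball of $\R^k$ and $L\ni0$ is a subset of a Euclidean space. Moreover $\Phi(B\times\{0\})=O\cap X^k$, and each $\Phi(B\times\{l\})$ lies in a single stratum.
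\end{itemize}

\begin{proof}
Part (a) is Osgood's lemma applied to $|\gamma(t)-z|$. For (b), a short time-optimal trajectory between distinct points of $\Omega$ is injective and meets $Z$ only at points of $E$. So it has countably many stall times.

For (c), suppose that $P$ meets the interior of a closed ball $K\subset\Omega$. We write $\asymp$ for equality up to positive constant factors.

\textbf{Step 1: product structure.} By the \L ojasiewicz inequality \cite{BM}, $|f(x)-f(y)|^n\le C|x-y|$ on $K$ for some integer $n\ge1$. Identify $K$ with $K\times\{0\}\subset\R^{N+1}$, and let $Y=\{(y,f(y)^n):y\in K\}$. Since $f(x)^n\le2^n(f(y)^n+C|x-y|)$, we have
$$f(x)^n\asymp\dist(x,Y),\qquad x\in K .$$
Stratify $X=K\cup Y$ compatibly with $K$ and $Y$. Let $k$ be the least index with $P\cap\operatorname{int}K\subset X^k$, and pick $z\in(P\cap\operatorname{int}K)\setminus X^{k-1}$.

For the map $\Phi$ at $z$ we have $\Phi^{-1}(K)=B\times L_0$ and $\Phi^{-1}(Y)=B\times L_1$, with $0\in L_0\cap L_1$ because $f(z)=0$. For $x$ near $z$, the nearest points of $Y$ lie in $O$. After shrinking $B$ and $L_0$, the set $U=\Phi(B\times L_0)$ is thus an open neighborhood of $z$ in $\operatorname{int}K$, on which
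\begin{equation}\label{prod}
f(\Phi(s,l))\asymp\kappa(l):=\dist(l,L_1)^{1/n}.
\end{equation}
The set $\Sigma=\Phi(B\times\{0\})$ is closed in $U$, and $P\cap U\subset\Sigma\subset Z$.

\textbf{Step 2: a detour around $\Sigma$.} Let $w\in C(\bar\Omega)$ satisfy $f|\nabla w|\le1$, and let $\gamma$ be a time-optimal trajectory lying in $U$. By (F2), the closed set $J=\gamma^{-1}(\Sigma)$ has measure zero. By Lemma~\ref{SUB}(b) and continuity, $w$ is $1$-Lipschitz along any trajectory in $U$ that meets $\Sigma$ at most at its endpoints. We claim that $w\circ\gamma$ is Lipschitz on $J$.

Write $\gamma(t)=\Phi(s(t),l(t))$, so that $|\dot s|+|\dot l|\le C\kappa(l)$ a.e. Let $t_1<t_2$ be in $J$. Let $t^*$ maximize $\kappa(l(t))$ on $[t_1,t_2]$, with value $\kappa^*$. Then $\kappa^*>0$ by (F2), and
$$|s(t_2)-s(t_1)|\le C\kappa^*(t_2-t_1).$$
Let $t_0\ge t_1$ be the last time before $t^*$ at which $l=0$. Join $\gamma(t_1)$ to $\gamma(t_2)$ by three arcs:
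\begin{enumerate}
\item $\Phi(s(t_1),l(t))$, with $t$ increasing from $t_0$ to $t^*$;
\item $\Phi(s,l(t^*))$, with $s$ on the segment from $s(t_1)$ to $s(t_2)$;
\item $\Phi(s(t_2),l(t))$, with $t$ decreasing from $t^*$ to $t_0$.
\end{enumerate}
By \eqref{prod}, the first and third arcs become trajectories when slowed down by a fixed factor. The second has length at most $C\kappa^*(t_2-t_1)$ and lies where $f\ge\kappa^*/C$. We obtain a trajectory in $U$ of duration at most $C(t_2-t_1)$ that meets $\Sigma$ only at its endpoints. The claim follows.

\textbf{Step 3: conclusion.} The function $w\circ\gamma$ is Lipschitz on $J$, and $1$-Lipschitz on the closure of each complementary interval. It is therefore Lipschitz. Since $J$ has measure zero, it is $1$-Lipschitz.

If $a,b$ are near $z$ and $d(a,b)$ is small, an optimal trajectory between them lies in $U$. Hence $w(a)-w(b)\le d(a,b)$ for every such $w$. Lemma~\ref{DUAL} gives $d^c(a,b)\le d(a,b)$, which contradicts $z\in P$.
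\end{proof}

Thus, for subanalytic speeds, (i) and (ii) give uniqueness of solutions for all rates and costs. H\"older continuity alone does not, as the following eikonal analogue of the example in \cite{CL} shows.

\begin{example}
Let $\Omega=(-3,3)^2$ and $0<\alpha<1$. Let $\Lambda\subset[1,2]$ be a Cantor set of measure zero whose gap lengths satisfy $\sum_n g_n^{1-\alpha}<\infty$. Then $F(r)=\dist(r,\Lambda)^\alpha$ has a locally integrable reciprocal. Take $f_1=f_2=F(|x|)$, $\ell_1=\ell_2=1$ and any positive rates, so that $\mathcal A=\emptyset$. For an atomless probability measure $\nu$ on $\Lambda$, put
$$u_1(x)=u_2(x)=-\int_0^{|x|}\frac{dr}{F(r)}-\nu([0,|x|]).$$
This is a classical solution where $|x|\notin\Lambda\cup\{0\}$. At the origin it has a concave corner of slope $1/F(0)$. Where $|x|\in\Lambda$ its radial derivative is $-\infty$, so no test function touches it. Hence it is a solution, and its boundary values do not depend on $\nu$. So \cite[Thm.~1]{CCZ} does not hold for general continuous speeds.
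\end{example}

\section{Existence of solutions}
We prescribe data on the compact set of states
$$\Gamma=(\partial\Omega\times I)\cup\bar{\mathcal A}.$$
Let $Q=\bar\Omega\times I\times\bar B_1(0)$, and for $\varphi\in C^1(\bar\Omega;\R^m)$ define
$$\mathcal L\varphi(x,i,e)=f_i(x)\,e\cdot\nabla\varphi_i(x)+\sum_{j\ne i}\phi_{ij}(x)(\varphi_i-\varphi_j)(x).$$
A \emph{flow with source} $\nu$ is a finite nonnegative measure $\mu$ on $Q$ such that
$$\int_Q\mathcal L\varphi\,d\mu=\int_\Gamma\varphi\,d\nu\quad\text{for all }\varphi\in C^1(\bar\Omega;\R^m),$$
where $\nu$ is a finite signed measure on $\Gamma$. One may picture $\mu$ as the occupation measure of a fleet of vehicles with velocities $-f_ie$, and $\nu$ as departures minus arrivals.

Condition (E2) below plays the role of the compatibility condition of Lions \cite{Lions} for one equation. It comes from convex duality, as in \cite{Vin}. For coercive irreducible systems on the torus, a sufficient condition on the data is given in \cite[Prop.~3.6]{CLLN}, and traces of subsolutions are extended to solutions in \cite[Thm.~5.7]{DZ}.

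\begin{theorem}[Existence]\label{EX}
Assume that $\Omega$ is convex, that every $E_i$ is empty, and that $f_i(x)>0$ for all $(x,i)\in\Gamma$. Let $g\in C(\Gamma)$. Then \eqref{sys} has a solution equal to $g$ on $\Gamma$ if and only if both of the following hold:
\begin{enumerate}
\item[(E1)] every recurrent class at every $x\in\Omega$ contains a mode $i$ with $f_i(x)>0$;
\item[(E2)] $\int_\Gamma g\,d\nu\le\int_Q\ell_i(x)\,d\mu$ for every flow $\mu$ with source $\nu$.
\end{enumerate}
The solution is unique. For positive speeds on a convex domain, (E2) is the only condition.
\end{theorem}
\begin{proof}
Uniqueness follows from Theorem~\ref{CP}.

\textbf{Step 1: duality.} The pairs $(\mathcal L\varphi+h,\varphi|_\Gamma)$ with $h\in C(Q)$, $h\ge0$, form a convex cone in $C(Q)\times C(\Gamma)$. The functionals that are nonnegative on it are exactly the pairs $(\mu,-\nu)$, where $\mu$ is a flow with source $\nu$. By the Hahn--Banach theorem, (E2) says that $(\ell,g)$ lies in the closure of this cone. Equivalently, there are $\varphi^n\in C^1(\bar\Omega;\R^m)$ with
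\begin{equation}\label{approx}
f_i|\nabla\varphi^n_i|\le\sigma_i[\varphi^n]+\tfrac1n,\qquad|\varphi^n-g|\le\tfrac1n\ \text{ on }\Gamma .
\end{equation}

\textbf{Step 2: necessity.} Let $u$ be a solution equal to $g$ on $\Gamma$. Suppose all speeds vanish on a recurrent class $\mathcal C$ at $x$. Lemma~\ref{SUP} gives $\sum_j\phi_{ij}(u_i-u_j)\ge\ell_i$ at $x$ for $i\in\mathcal C$. The modes at which $u(x)$ is smallest within $\mathcal C$ then form a closed set with zero costs, which must be all of $\mathcal C$. So the class is free, contrary to the positivity of the speeds on $\Gamma$. This proves (E1).

Next fix $i$ and $\eta>0$, and put $h=f_i/(\sigma_i[u]+\eta)$. This function is continuous and nonnegative by Lemma~\ref{SUB}(a), and $h|\nabla u_i|\le1$. A nonconstant trajectory in $\bar\Omega$ for the speed $h$ avoids $Z_i$, because $E_i=\emptyset$ and $f_i>0$ on $\partial\Omega$. So $u_i$ is $1$-Lipschitz along it, by (F3) and a slight contraction toward an interior point of $\Omega$.

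Let $\tau_\varepsilon$ be the travel time within $\bar\Omega$ for the speed $h+\varepsilon$, and set
$$u^\varepsilon(x)=\min_{y\in\bar\Omega}\{u_i(y)+\tau_\varepsilon(y,x)\}.$$
This function is Lipschitz, and $(h+\varepsilon)|\nabla u^\varepsilon|\le1$ a.e. As $\varepsilon\downarrow0$ it increases to $u_i$, by (F1) and the preceding paragraph. The convergence is uniform by Dini's theorem. Now (F4) gives $\varphi_i\in C^1(\bar\Omega)$ with $|\varphi_i-u_i|\le\eta$ and $f_i|\nabla\varphi_i|\le\sigma_i[u]+\eta$. Doing this for all $i$ and letting $\eta\to0$ yields \eqref{approx}.

\textbf{Step 3: a strict supersolution.} From now on assume (E1) and \eqref{approx}. Freeze the rates at $x\in\bar\Omega$. Let $k_i$ be the mean time that the resulting Markov chain, started at $i$, takes to reach a mode with positive speed at $x$. It is finite by (E1), and $\sum_j\phi_{ij}(x)(k_i-k_j)=1$ whenever $f_i(x)=0$.

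For $y$ near $x$, $f_i(y)=0$ implies $f_i(x)=0$, so $\sum_j\phi_{ij}(y)(k_i-k_j)>0$. A partition of unity gives $k\in C^1(\bar\Omega;\R^m)$ such that $\beta_i=\sum_j\phi_{ij}(k_i-k_j)$ is positive wherever $f_i=0$.

For small $\varepsilon>0$, the left side of \eqref{sys} evaluated at the functions $x_1+\varepsilon k_i$ is at least $f_i/2+\varepsilon\beta_i$, which is positive on $\bar\Omega$. Multiplying by a large number and adding a constant, we obtain $W\in C^1(\bar\Omega;\R^m)$ with
$$f_i|\nabla W_i|>\sigma_i[W]+1,\qquad W\ge|g|_\infty+1 .$$

\textbf{Step 4: a subsolution with the right data.} A positive maximum of $\varphi^n-W$ over all states would lie off $\Gamma$. There the two gradients agree and $\sigma_i[\varphi^n]\le\sigma_i[W]$, which contradicts \eqref{approx}. Hence $\varphi^n\le W$.

The functions $u^n_i=\max\{\varphi^n_i,-|g|_\infty-1\}$ are thus uniformly bounded. They form subsolutions for the costs $\ell_i+1/n$. If $(x_0,i)\in\Gamma$, then $f_i(x_0)>0$, so by (F3) and convexity the $u^n_i$ are equi-Lipschitz near $x_0$. The upper relaxed limit $\underline u$ of the $u^n$ is therefore a subsolution that equals $g$ on $\Gamma$ and is continuous at each state of $\Gamma$.

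\textbf{Step 5: Perron's method.} We argue as in \cite{IK}. Let $\mathcal F$ be the family of subsolutions $u\ge\underline u$ that equal $g$ on $\Gamma$. Theorem~\ref{CP} gives $u\le W$ for all $u\in\mathcal F$. Hence, for $(x_0,i)\in\Gamma$, we have $u_i(x)\le g_i(x_0)+C|x-x_0|$ for $x\in\Omega$ near $x_0$, uniformly over $\mathcal F$. It follows that the upper semicontinuous envelope $\hat u$ of $\sup\mathcal F$ equals $g$ on $\Gamma$. It is a subsolution, so it is the largest element of $\mathcal F$.

Let $v$ be the lower semicontinuous envelope of $\hat u$. Then $v=g$ on $\Gamma$, because $\hat u\ge\underline u$. We check that $v$ is a supersolution.

On a free class, Lemma~\ref{SUB}(a) gives $\sum_j\phi_{ij}(\hat u_i-\hat u_j)\le0$. The modes where $\hat u$ is largest in the class then form a closed set. So $\hat u$ is constant on the class and $\sigma_i[\hat u]=0$ there. If $(x,i)\in\bar{\mathcal A}$ and $x\in\Omega$, then $\hat u_i$ is continuous near $x$. Passing to the limit along $\mathcal A$ gives $\sigma_i[v](x)\le0$, so the supersolution inequality holds at $(x,i)$.

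Suppose it fails at $(x_0,i)\notin\Gamma$, for a test function with $\varphi(x_0)=v_i(x_0)$. For small $r$, replace $\hat u_i$ in $B_r(x_0)$ by
$$\max\{\hat u_i,\ \varphi+r^2/2-|x-x_0|^2\}.$$
The $i$-th subsolution inequality still holds, since $\hat u_j\ge v_j$ and $v_j$ is lower semicontinuous. The other inequalities are preserved when $\hat u_i$ increases. We obtain an element of $\mathcal F$ that exceeds $\hat u$ somewhere, a contradiction.

Theorem~\ref{CP} now gives $\hat u\le v$. So $\hat u=v$ is a solution.
\end{proof}

\begin{example}
Consider the example of \cite{CLLN,CCZ}: $\Omega=(-1,1)$, $m=2$, unit speeds and rates, $\ell_i=2|x|$ and $g_i(\pm1)=0$. The Dirac masses at $(0,i,0)$ are flows of zero cost, and they force $g_1(0)=g_2(0)=:c$. Lebesgue measure on $[0,1]$ in both modes, with $e=1$ or $e=-1$, gives two flows that force $|c|\le1$. For each such $c$ the solution is $u_1=u_2=\min\{1-x^2,\,x^2+c\}$.
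\end{example}

\section{Conclusions and future work}
We have extended the comparison principle of \cite{CCZ} to systems with arbitrary continuous nonnegative speeds, rates and costs. The rates and costs determine the free classes, and one value per class is enough. The speeds contribute the sets $E_i$ or $P_i$, according to the regularity of the subsolution. For two or more modes, these sets are exactly the obstruction to comparison holding for all rates and costs.

Two questions are not settled here. First, we have characterized uniqueness among continuous solutions only for locally controllable modes. Without that assumption, $P_i=\emptyset$ is sufficient, but we do not claim that it is necessary. Second, Theorem~\ref{EX} excludes escapable zeros, and it would be useful to have an existence theory for subanalytic speeds that have them. It would also be interesting to determine which solution the vanishing viscosity scheme of \cite{CCZ} selects when $P_i\ne\emptyset$.

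\end{document}
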